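\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\CW{\mathcal{W}}
\def\CD{\mathcal{D}}
\def\CJ{\mathcal{J}}
\def\CL{\mathcal{L}}
\def\RE{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\def\osc{\operatorname{osc}}

\title{Linear Programs for Kantorovich-Wasserstein Distances and Barycenters on Sparse $d$-dimensional Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far geometry can shrink the linear program of optimal transport among $k$ histograms in dimension $d$, each with $n$ nonempty bins. For $k=2$ this program gives the Kantorovich-Wasserstein distance of order 2, and for general $k$ it gives the barycenter. We prove that for every $k$ and $\varepsilon>0$ there is a dimension $d$, independent of $n$, in which some placements of the bins force every exact formulation to have $n^{k-\varepsilon}$ inequalities. The bound is unconditional, and it extends to convex constraints of bounded dimension. Conversely, in every fixed dimension we construct an exact formulation with $O(n^{k-\gamma})$ inequalities, where $\gamma=\gamma(d)>0$, for arbitrary bins of a grid of polynomial side.
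\end{abstract}

\section{Introduction}
Kantorovich-Wasserstein distances and barycenters are standard tools for comparing and averaging histograms in Computer Vision, Statistics and Machine Learning. Both are defined by linear programs. With $n$ bins per histogram, the distance has one variable for each of the $n^2$ pairs of bins, and the barycenter of $k$ histograms has one for each of the $n^k$ tuples \cite{AC}. These sizes are the main obstacle to exact computation.

One remedy is to regularize the problem and accept an error \cite{Cuturi}. Another is to use the structure of the cost to write a smaller program with the same optimal value. For the squared Euclidean cost on a full grid with $n=N^d$ bins, Auricchio, Bassetti, Gualandi and Veneroni \cite{ABGV} obtain a flow problem on a $(d+1)$-partite graph with $dn^{1+1/d}$ arcs. Their exponent improves as $d$ grows, which is attractive for data such as flow cytometry measurements. However, a histogram built from many markers is almost empty, and their network pays for empty bins as well. The relevant question is then how small the program can be when $n$ counts only the \emph{nonempty} bins.

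In this paper, we answer this question from both sides, allowing any auxiliary variables and any linear equations. In each fixed dimension, a polynomial saving over $n^k$ is possible, wherever the bins lie in a grid of polynomial side. On the other hand, the best exponent tends to $k$ as the dimension grows. For $k=2$, the exponent therefore tends to $2$ on sparse histograms, while it tends to $1$ on full grids.

Small exact networks on grids go back to Ling and Okada \cite{LO} and were developed in \cite{BGV,ABGV}. Jacobs and Phillips \cite{JP} combine the network of \cite{ABGV} with almost linear flow algorithms. For arbitrary point sets, Andoni and Zhang \cite{AZ} construct subquadratic networks that approximate the distance of order 1. Smaller barycenter programs for structured supports are given in \cite{BP}, and a polynomial algorithm in fixed dimension is given in \cite{AB}.

Much less is known about lower bounds. Rohatgi \cite{Rohatgi} rules out truly subquadratic exact algorithms, but under a complexity conjecture and in a dimension that grows with $n$. Counting arguments in the style of \cite{Rothvoss} stop at about $n^{k/2}$, because a program with $m$ variables has about $m^2$ coefficients. The closest earlier unconditional result is the bound of Aprile et al.\ \cite{Aprile} for stable set polytopes of bipartite graphs. Through Lemma \ref{lem:fact} below, it gives $\Omega(n\log n)$ inequalities for some $0/1$ cost matrices.

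Our proofs use several known ideas. The passage from programs to slack functions is due to Yannakakis \cite{Yannakakis}, and to \cite{GPT} in the convex case. Reducing a lower bound to a statement on conical juntas is the strategy of \cite{CLRS,GLMWZ}. We need a version that loses only $n^\varepsilon$, and we prove it from scratch. We also use the tournaments of Erd\H{o}s \cite{Erdos} and the tensor-square embedding of Williams \cite{Williams}. The upper bound adapts an idea of Kwan, Sauermann and Zhao \cite{KSZ}, in which distant parts of a polytope share inequalities.

Section 2 defines the formulations that we consider. Section 3 builds the hard supports and proves the lower bound, Theorem \ref{thm:lower}. Section 4 constructs the smaller program, Theorem \ref{thm:upper}. Section 5 discusses the limits of both results. Two lemmas of Section 3 are proved in the Additional Material.

\section{Transport Problems and Their Formulations: an Overview}
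Write $[n]=\{1,\dots,n\}$. Let $X_1,\dots,X_k\subseteq[N]^d$ be sets of $n$ bins each, called the \emph{supports}. The cost of a tuple $e=(x_1,\dots,x_k)\in X_1\times\dots\times X_k$ is
\[
c(e)=\sum_{s<t}\|x_s-x_t\|_2^2 .
\]
For probability vectors $\mu=(\mu_1,\dots,\mu_k)$ on the supports, let
\begin{equation}\label{eq:mot}
\CW(\mu)=\min\{\langle c,\pi\rangle:\ \pi\ge0 \text{ has marginals }\mu_1,\dots,\mu_k\}.
\end{equation}
For $k=2$ this is $W_2^2(\mu_1,\mu_2)$. In general it equals $k\min_\nu\sum_tW_2^2(\mu_t,\nu)$, where $\nu$ ranges over the probability measures on $\RE^d$. This is the barycenter problem \cite{AC}.

A \textbf{formulation of size $m$ and block dimension $r$} is a program
\begin{equation}\label{eq:form}
\min\{\Psi(f):\ f=(f_0,f_1,\dots,f_m),\quad Af=B\mu,\quad f_l\in K_l\ \ (1\le l\le m)\}
\end{equation}
whose minimum is attained and equals $\CW(\mu)$ for every $\mu$. Here $\Psi$ is linear, $f_0$ is a vector of free variables, and each $K_l\subseteq\RE^r$ is convex. The data $\Psi,A,B,K_l$ may depend on the supports in any way, but not on the masses.

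Linear programs with $m$ inequalities are the case $K_l=\RE_+$. Thus \eqref{eq:mot} has size $n^k$, and the size of an uncapacitated flow formulation is its number of arcs. Block dimension $3$ covers exponential cones and power cones, and also second order cones after their usual splitting into three-dimensional ones.

A \emph{slack function} is a function
\[
s(e)=c(e)-\sum_t\varphi_t(x_t)
\]
that is nonnegative on all tuples.

\begin{lemma}\label{lem:fact}
(a) Given a formulation of size $m$ and block dimension $r$, there are linear spaces $H_1,\dots,H_{m+kn}$ of functions on the tuples, each of dimension at most $r+1$, such that every slack function is a sum $\sum_lh_l$ with $h_l\in H_l$ and $h_l\ge0$.

(b) If every slack function is a nonnegative combination of fixed functions $\beta_1,\dots,\beta_m\ge0$, then there is a linear formulation of size $m$.
\end{lemma}
\begin{proof}
(a) Let $P$ be the convex set of feasible pairs $(f,\mu)$. Regard each of the $kn$ entries of $\mu$ as one more block, and let $P_l$ be the projection of $P$ on block $l$. Then $P$ is the intersection of an affine space with the product of the free space and the sets $P_l$.

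A relative interior point of $P$ projects to a relative interior point of each $P_l$ \cite[Theorem 6.6]{Rock}. Hence the support function of this intersection is the infimal convolution of the two support functions, and the infimum is attained \cite[Corollary 16.4.1]{Rock}. It follows that any linear function that is nonnegative on $P$ agrees on $P$ with a sum of affine functions of the single blocks, each nonnegative on its $P_l$.

Apply this to $\Psi(f)-\sum_t\langle\varphi_t,\mu_t\rangle$, which is nonnegative by weak duality. For each tuple $e$, fix an optimal $f$ for the Dirac masses at $e$. At this point of $P$ the function equals $s(e)$. Take for $H_l$ the affine functions of block $l$, evaluated at these points.

(b) Minimize $\langle c,\pi\rangle$ over the \emph{signed} $\pi$ with marginals $\mu$, subject to $\langle\beta_l,\pi\rangle\ge0$ for all $l$. Every transport plan is feasible. If $s$ is the slack function of an optimal dual solution of \eqref{eq:mot}, every feasible $\pi$ satisfies $\langle c,\pi\rangle=\CW(\mu)+\langle s,\pi\rangle\ge\CW(\mu)$.
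\end{proof}

We will also use a standard volume bound. In a seminormed space of dimension $j$, a subset of the unit ball splits into at most $(1+4/\delta)^j$ parts of diameter at most $\delta$.

\section{Supports without Small Formulations}
Fix $k\ge2$, $r\ge1$ and $\varepsilon\in(0,1)$. In this section, implicit constants depend only on these numbers. Put
\[
C_0=\lceil 4k(10k+3r+3)/\varepsilon\rceil,\qquad C=8kC_0 .
\]
We start from a set system of constant size. Random curves turn it into a $k$-partite hypergraph, which we then realize as the set of cheapest tuples of $k$ supports.

\paragraph{The set system.}
Let $U$ be a finite set. A \emph{term} is a function of $y\subseteq U$ of the form $\one[A\subseteq y,\ Z\cap y=\emptyset]$, with $A$ and $Z$ disjoint. Its width is $|A|+|Z|$. A \emph{conical $b$-junta} is a nonnegative combination of terms of width at most $b$.

Given an integer $a$, let $\CD$ be the set of tuples $y=(y_1,\dots,y_k)$ of pairwise disjoint subsets of $U$, each of size at most $a$. Let $\CJ$ be the cone of functions $\theta_1+\dots+\theta_k$ on $\CD$ in which each $\theta_t$ agrees with a conical $Ca$-junta of $y_t$ whenever the other $k-1$ arguments are fixed. The dependence of $\theta_t$ on those other arguments is unrestricted.

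\begin{lemma}\label{lem:sets}
There are a finite set $U$, an integer $a\ge1$ and functions $F_t:2^U\to\{0,1\}$ such that
\[
S(y)=1-\sum_{t=1}^kF_t(y_t)
\]
is nonnegative on all pairwise disjoint tuples, and its restriction to $\CD$ is not in $\CJ$.
\end{lemma}

Fix such a system, and set
\[
\ell=ka+1,\qquad\kappa=C_0a,\qquad b=Ca=8k\kappa,\qquad g=4k\kappa+2 .
\]

\paragraph{The hypergraph.}
For large $n$, choose a prime $q$ with $n^{1/\kappa}\le q\le2n^{1/\kappa}$. A \emph{vertex} is a pair $v=(t,i)\in[k]\times[n]$, and $t$ is its \emph{part}. A tuple $e\in[n]^k$ selects one vertex in each part. For every vertex $v$ and every $u\in U$, choose independent uniform polynomials $P_{v,u},Q_{v,u}$ of degree less than $g$ over $\FF_q$. They define the curve
\[
\Gamma_{v,u}=\{(\xi,P_{v,u}(\xi),Q_{v,u}(\xi)):\ \xi\in\FF_q\}\subseteq\FF_q^3 .
\]
A tuple is \emph{clean} if, for each $u$, the curves of its $k$ vertices are pairwise disjoint.

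Let $z=(z_u)_{u\in U}$ be uniform in $(\FF_q^3)^U$. The \emph{pattern} of $v$ is $y(z,v)=\{u:z_u\in\Gamma_{v,u}\}$. Write $y(z,e)$ for the $k$ patterns of the vertices of $e$. They are pairwise disjoint when $e$ is clean.

The next lemma provides a test that is negative on $S$, while no single bounded nonnegative function makes it very negative. We write $x_-=\max(-x,0)$.

\begin{lemma}\label{lem:test}
With probability $1-o(1)$ over the curves, there is a function $W(z,e)$, defined for clean $e$, such that:
\begin{enumerate}
\item[(a)] $|W(z,e)|=O(q^{2\ell})$;
\item[(b)] $\EE_z[W(z,e)\,S(y(z,e))]\le-1/2$ for every clean $e$;
\item[(c)] $\EE_z\big[\big(\sum_e\beta(e)W(z,e)\big)_-\big]=O(q^{9k\ell})$, uniformly over all functions $\beta$ from the clean tuples to $[0,1]$.
\end{enumerate}
\end{lemma}

\paragraph{The supports.}
For distinct vertices $v,v'$, let
\[
\Phi(v,v')=\prod_{u\in U}\operatorname{Res}(P_{v,u}-P_{v',u},\ Q_{v,u}-Q_{v',u})\in\FF_q,
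\]
where $\operatorname{Res}$ is the Sylvester determinant for two polynomials of formal degree $g-1$. If $\Gamma_{v,u}$ meets $\Gamma_{v',u}$ for some $u$, then $\Phi(v,v')=0$.

As a function of the random coefficients, $\Phi$ is a nonzero polynomial of bounded degree, so it vanishes with probability $O(1/q)$. By Markov's inequality, we can fix curves for which Lemma \ref{lem:test} holds and at least $n^k/2$ tuples have $\Phi\ne0$ on all their pairs of vertices.

Collecting the monomials in the coefficients of $v$ gives
\[
\Phi(v,v')\equiv\langle\alpha(v),\alpha'(v')\rangle\pmod q,\qquad \alpha(v),\alpha'(v')\in\{0,\dots,q-1\}^{d_0},
\]
with $d_0$ independent of $n$. For $s<t$, let $I_{st}(e)$ be this integer inner product for the vertices of $e$ in parts $s$ and $t$. It takes $O(q^2)$ values. By the pigeonhole principle, there are integers $\tau_{st}$, none divisible by $q$, such that
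\begin{equation}\label{eq:E}
E=\{e:\ I_{st}(e)=\tau_{st}\text{ for all }s<t\}\quad\text{satisfies}\quad|E|=\Omega(n^kq^{-k(k-1)}).
\end{equation}
Every tuple of $E$ is clean.

We now give each vertex an integer point, using two kinds of coordinates.
\begin{itemize}
\item Each pair $s<t$ has $(d_0+1)^2$ coordinates. A vertex $v$ of part $s$ has the entries $(\alpha(v),1)^{\otimes2}$ there. A vertex $v'$ of part $t$ has $-(\alpha'(v'),-\tau_{st})^{\otimes2}$. All other vertices have zeros.
\item Each part has $\kappa+4$ coordinates, which are zero for the other parts. The first $\kappa$ hold the base $q$ digits of $i-1$, so the points are distinct. The last four are chosen, by Lagrange's four-square theorem, so that all $kn$ points have the same norm.
\end{itemize}
The dimension $d$ does not depend on $n$, and all entries are $O(q^4)$. After a translation, the parts give supports $X_1,\dots,X_k\subseteq[N]^d$ with $N=O(n^{4/\kappa})\le n^\varepsilon$. Expanding the squares gives, for some $c_0$ independent of $e$,
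\begin{equation}\label{eq:cost}
c(e)=c_0+2\sum_{s<t}\big(I_{st}(e)-\tau_{st}\big)^2 .
\end{equation}

These supports give the main result.

\begin{theorem}\label{thm:lower}
For all $k\ge2$, $r\ge1$ and $\varepsilon\in(0,1)$, there is a dimension $d$ with the following property. For every sufficiently large $n$, there are supports $X_1,\dots,X_k\subseteq[N]^d$ of $n$ bins each, with $N\le n^\varepsilon$, on which every formulation of block dimension $r$ has size at least $n^{k-\varepsilon}$.
\end{theorem}
\begin{proof}
For each $z$, give a vertex $v$ of part $t$ the potential
\[
\varphi_t(v)=\frac{c_0}{k}+\frac2k\Big(F_t(y(z,v))-\frac1k\Big).
\]
The resulting slack is $c(e)-c_0+\frac2kS(y(z,e))$. On $E$ it equals $\frac2kS(y(z,e))\ge0$. Outside $E$ it is at least $2-\frac2k(k-1)>0$, by \eqref{eq:cost}.

Take a formulation of size $m$, and restrict all functions to $E$. After rescaling, Lemma \ref{lem:fact}(a) gives
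\[
S(y(z,\cdot))=\sum_{l=1}^{m+kn}h_{l,z},\qquad h_{l,z}\in H_l,\qquad0\le h_{l,z}\le1 .
\]
The upper bound holds because $S\le1$.

Fix $l$. Split the values of $z$ with $h_{l,z}\ne0$ into $O(q^{3\ell(r+1)})$ classes, so that within a class the functions $h_{l,z}/\|h_{l,z}\|_1$ are at $\ell_1$ distance at most $q^{-3\ell}$. In each class, choose as representative $\beta$ a function $h_{l,z}$ of largest norm. Every $h_{l,z}$ of the class is then within $q^{-3\ell}\|h_{l,z}\|_1$ of a multiple of $\beta$ with factor in $[0,1]$. By Lemma \ref{lem:test}(a),
\[
\langle h_{l,z},W(z,\cdot)\rangle\ge-\sum_\beta\langle\beta,W(z,\cdot)\rangle_--O(q^{-\ell})\|h_{l,z}\|_1,
\]
where the sum runs over the representatives for this $l$.

Sum over $l$, use $\sum_l\|h_{l,z}\|_1\le|E|$, and average over $z$. Parts (b) and (c) of Lemma \ref{lem:test} give
\[
-\tfrac12|E|\ \ge\ -(m+kn)\,O\big(q^{(9k+3r+3)\ell}\big)-o(|E|).
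\]
Since $k(k-1)\le k\ell$, equation \eqref{eq:E} yields $m+kn=\Omega(n^kq^{-(10k+3r+3)\ell})$. Finally, $\ell\le2ka$ implies $(10k+3r+3)\ell\le\varepsilon\kappa/2$. Hence $m+kn=\Omega(n^{k-\varepsilon/2})$, which proves the claim for large $n$.
\end{proof}

\paragraph{Other ground costs.}
The proof uses only that $c$ equals $c_0$ on $E$ and is strictly larger elsewhere. Any positive gap can replace the number $2$ in the potentials. For $k=2$, every strictly increasing function of the Euclidean distance has this property.

\begin{corollary}
For $k=2$, the bound $n^{2-\varepsilon}$ holds on the same supports for every cost $\|x-y\|_2^p$ with $p>0$. In particular, it holds for the Euclidean Earth Mover's distance.
\end{corollary}

\section{Formulation with Shared Inequalities}
We now show that the dimension in Theorem \ref{thm:lower} has to grow as $\varepsilon\to0$. We describe the construction for two supports $X,Y\subseteq[N]^d$, with $d$ fixed and $N\le n^{O(1)}$. The idea is that two groups of pairs can use the same inequalities if no dual solution is nearly tight on both.

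Define
\[
\delta(x,x';y,y')=c(x,y)+c(x',y')-c(x,y')-c(x',y)=-2\langle x-x',y-y'\rangle .
\]
The potentials cancel in this expression, so every slack function satisfies
\begin{equation}\label{eq:cross}
s(x,y)+s(x',y')\ge\delta(x,x';y,y').
\end{equation}
Let $\osc(A\times B)$ be the maximum of $|\delta|$ over $x,x'\in A$ and $y,y'\in B$. It is an integer between $0$ and $2dN^2$.

We use the following case of the semialgebraic homogeneity theorem of Fox, Gromov, Lafforgue, Naor and Pach \cite{FGLNP}. There is $\delta_0=\delta_0(d)>0$ such that, for any quadratic polynomial on $(\RE^d)^4$, any four finite subsets of $\RE^d$ contain subsets of relative size at least $\delta_0$ on whose product the polynomial is everywhere nonnegative or everywhere negative.

\begin{lemma}\label{lem:split}
There is an integer $M=M(d)\ge2$ with the following property. Let $|A|=|B|$ be divisible by $M$, and let $\tau>0$. Then $A$ and $B$ split into $M$ equal parts $A_i$ and $B_i$ such that one of the following holds:
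\begin{enumerate}
\item[(i)] $\delta(x,x';y,y')\ge\tau$ for all $(x,y)\in A_1\times B_1$ and $(x',y')\in A_2\times B_2$;
\item[(ii)] $\osc(A_1\times B_1)\le4\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an even $M\ge2/\delta_0^2$. Halve $A$ and $B$, and apply the homogeneity theorem to the four halves, first for $\delta-\tau$ and then for $-\delta-\tau$. After trimming, we get disjoint $A_1,A_2\subseteq A$ and disjoint $B_1,B_2\subseteq B$, all of size $|A|/M$. On their product, one of $\delta\ge\tau$, $\delta\le-\tau$ and $|\delta|<\tau$ holds throughout.

The first case is (i). The second becomes (i) when $B_1$ and $B_2$ are exchanged. In the third, fix $x'\in A_2$ and $y'\in B_2$. By bilinearity, each value of $\delta$ inside $A_1\times B_1$ is a signed sum of four values $\delta(\cdot,x';\cdot,y')$, which gives (ii). The remaining parts are arbitrary.
\end{proof}

\paragraph{Leaves and colors.}
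Let $L=\lfloor\frac14\log_Mn\rfloor$ and $G=n^{1/(8d)}$. By adding fewer than $M^L$ bins to each support, and enlarging the grid if needed, we may assume that $M^L$ divides $n$.

Split $X\times Y$ recursively for $L$ levels. At a rectangle $R$, use Lemma \ref{lem:split} with $\tau=\osc(R)/G$. If $\osc(R)=0$, split it arbitrarily and regard this as case (ii). Label the children $1,\dots,M^2$, with label $1$ for $A_1\times B_1$ and label $2$ for $A_2\times B_2$. In case (i), change label $1$ into $2$.

The \emph{color} of a leaf $\lambda$ is the sequence of labels leading to it. Put $\eta_\lambda=\osc(\lambda)/(10G)$, and call $\lambda$ \emph{live} if $\eta_\lambda>0$. Each label $1$ multiplies the oscillation by at most $4/G$. Since oscillations are integers of size $n^{O(1)}$, a live leaf has only $O(1)$ such labels. The number of colors of live leaves is therefore at most
\begin{equation}\label{eq:colors}
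(L+1)^{O(1)}(M^2-1)^L .
\end{equation}
Two distinct leaves $\lambda,\lambda'$ of the same color separate at a rectangle of case (i). By \eqref{eq:cross}, every slack function satisfies
\begin{equation}\label{eq:far}
s(e)+s(e')\ge10\max(\eta_\lambda,\eta_{\lambda'})\qquad(e\in\lambda,\ e'\in\lambda').
\end{equation}

\paragraph{The inequalities.}
Identify every leaf with an $n'\times n'$ array, where $n'=n/M^L$. For a live leaf $\lambda=A\times B$, the set $A$ has diameter $\osc(\lambda)$ in the seminorm $x\mapsto\max_{y,y'\in B}2|\langle x,y-y'\rangle|$. Hence $\lambda$ splits into at most $(1+40G)^d=O(n^{1/8})$ \emph{strips} $A'\times B$ of oscillation at most $\eta_\lambda$. A leaf that is not live is a single strip.

In each strip, fix a pair $(x_0,y_0)$ and put $\rho(x,y)=\delta(x,x_0;y,y_0)$. Then $|\rho|\le\eta_\lambda$, and $c-\rho$ is a function of $x$ plus a function of $y$. The \emph{elementary arrays} of the strip are $\eta_\lambda+\rho$, $\eta_\lambda-\rho$, and the indicators of its rows and of its columns. They are $n'\times n'$ arrays that vanish outside the strip.

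We use two families of nonnegative functions on $X\times Y$.
\begin{enumerate}
\item \emph{Local functions.} Any elementary array of any leaf is placed on any one leaf, with zeros elsewhere. There are $O(M^{4L}n^{1/8}n')=O(n^{15/8})$ of these.
\item \emph{Shared functions.} For a color and a position in $[n']^2$, the function equals $\eta_\lambda$ at that position of each live leaf $\lambda$ of that color, and zero elsewhere. By \eqref{eq:colors}, at most $n^2(1-M^{-2})^L(L+1)^{O(1)}$ of these are nonzero.
\end{enumerate}
In total there are $O(n^{2-\gamma})$ functions, where $\gamma>0$ depends only on $M$.

\begin{theorem}\label{thm:upper}
For every $d$ there is $\gamma>0$ such that, for all fixed $k\ge2$ and $C_1\ge1$, any $k$ supports of $n$ bins in $[N]^d$ with $N\le n^{C_1}$ have a linear formulation of size $O(n^{k-\gamma})$.
\end{theorem}
\begin{proof}
Let $k=2$. By Lemma \ref{lem:fact}(b), it suffices to write every slack function $s$ as a nonnegative combination of local and shared functions. On a strip, with $\eta=\eta_\lambda$, write
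\[
s(x,y)=\rho(x,y)+u(x)+v(y)+h,\qquad\min u=\min v=0 .
\]
At a pair minimizing both $u$ and $v$, we have $|s-h|\le\eta$. In particular $h\ge-\eta$. If $h\ge\eta$, then
\begin{equation}\label{eq:easy}
s=(\eta+\rho)+u+v+(h-\eta)
\end{equation}
is a nonnegative combination of elementary arrays. This covers all leaves that are not live.

Call a strip \emph{critical} if $h<\eta$. On such a strip, define
\[
\tilde s=\rho+\min(u,2\eta)+\min(v,2\eta)+h .
\]
At each pair, either $\tilde s=s$ or $\tilde s\ge-\eta+2\eta-\eta$. Hence $\tilde s\ge0$. Both $s-\tilde s$ and
\begin{equation}\label{eq:back}
6\eta-\tilde s=(\eta-\rho)+(2\eta-\min(u,2\eta))+(2\eta-\min(v,2\eta))+(\eta-h)
\end{equation}
are nonnegative combinations of elementary arrays of the strip.

Consider the live leaves of one color, and suppose that one of them, $\lambda^*$, has a critical strip. Then $s<2\eta_{\lambda^*}$ somewhere on $\lambda^*$. By \eqref{eq:far}, $s\ge8\eta_\lambda$ on every other leaf $\lambda$ of this color. So $h\ge7\eta_\lambda$ on all strips of $\lambda$, and \eqref{eq:easy} applies there to $s-6\eta_\lambda$.

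Let $\Theta$ be the array equal to $\tilde s/\eta_{\lambda^*}$ on the critical strips of $\lambda^*$, and zero elsewhere. Subtract from $s$ the shared functions of this color, with coefficients $\Theta\ge0$. On $\lambda^*$, the remainder is $s-\tilde s$ on the critical strips and $s$ on the others. On any other live leaf $\lambda$ of the color, it is
\[
(s-6\eta_\lambda)+\eta_\lambda(6-\Theta).
\]
By \eqref{eq:back}, $6-\Theta$ is a nonnegative combination of elementary arrays of $\lambda^*$. All remainders are thus nonnegative combinations of local functions, which proves the case $k=2$.

For larger $k$, fix $x_3,\dots,x_k$. Their interactions with $x_1$ and $x_2$ are absorbed in the first two potentials, so each slack function restricts to a slack function for $X_1,X_2$. It suffices to take $n^{k-2}$ copies of the functions above.
\end{proof}

Let $\alpha_k(d)$ be the infimum of the exponents $\alpha$ such that any $k$ supports of $n$ bins in $[n]^d$ have a linear formulation of size $O(n^\alpha)$. It is nondecreasing in $d$, so the two theorems give the following.

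\begin{corollary}
For every $k\ge2$, we have $\alpha_k(d)<k$ for all $d$, and $\lim_{d\to\infty}\alpha_k(d)=k$.
\end{corollary}

\section{Conclusions}
On sparse histograms, the squared Euclidean cost allows a polynomially smaller linear program in each fixed dimension, but no saving in the exponent is uniform in the dimension. In this sense, the complete bipartite formulation of the distance and the $n^k$-variable formulation of the barycenter are optimal.

Both results concern the number of constraints, and neither is a bound on running time. The equations in Theorem \ref{thm:upper} may be dense. Theorem \ref{thm:lower} does not cover methods that generate constraints after reading the masses, or semidefinite blocks of unbounded order. Its dimension is very large, and the rate at which $\alpha_k(d)$ approaches $k$ remains open.

\section*{Additional Material}

\subsection*{Proof of Lemma \ref{lem:sets}}

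\paragraph{The functions $F_t$.}
Take disjoint sets $V_1,\dots,V_k$ of $v$ players each. For every two players in different sets, decide which one beats the other. We require that, for every $t$ and any at most $3C+1$ players outside $V_t$, some player of $V_t$ beats them all. A random choice fails with probability at most $k(kv+1)^{3C+1}(1-2^{-3C-1})^v$, so a suitable choice exists for large $v$. Fix one.

Let $w$ be a large integer, and set
\[
\rho=kvw,\quad a=3\rho,\quad\Lambda=16^{k+1},\quad K=6Ckv\Lambda,\quad D=\lceil\log_2(2v\rho+2)\rceil .
\]
Since $D=O(\log w)$ and $K$ does not depend on $w$, we can choose $w$ so that
\begin{equation}\label{eq:tiny}
kK\Lambda D\le\rho .
\end{equation}
Each player owns $\rho$ \emph{rows} of $w$ elements. All rows are disjoint, and $U$ is their union. Let $U_t$ be the union of the rows owned by $V_t$.

A \emph{$t$-set} is obtained by choosing a player $p\in V_t$, one element from each row of $p$, and one whole row of each player who beats $p$. Its size lies between $\rho$ and $2\rho$. Put $F_t(y)=1$ exactly when $y$ contains a $t$-set.

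For $s\ne t$, every $s$-set meets every $t$-set. Indeed, one of the two chosen players beats the other. The loser's set contains a whole row of the winner, and the winner's set meets that row. Hence $S\ge0$ on disjoint tuples.

We need the following property.
\begin{quote}
$(*)$ If $|Z|\le(3C+1)\rho$ and $Z$ contains no whole row of $U_t$, then some $t$-set is disjoint from $Z$.
\end{quote}
To see this, note that at most $3C+1$ players have all their rows met by $Z$. Choose $p\in V_t$ who beats all such players outside $V_t$. Each player who beats $p$ then has a row disjoint from $Z$, and each row of $p$ has an element outside $Z$.

\paragraph{A signed measure on one row.}
Let $\xi_1,\xi_2,\dots$ be independent uniform elements of a row $R$, and write $\xi_I=\{\xi_i:i\in I\}$. For a function $\zeta$ of the subsets of $R$, define
\[
\psi(\zeta)=\EE\sum_{I\subseteq[D]}(-1)^{|I|}\zeta(\xi_I),\qquad
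\nu(\zeta)=2^{-D-1}\EE\sum_{I\subseteq[D]}\zeta(\xi_I)+\tfrac12\EE\,\zeta(\xi_{[\Lambda D]}).
\]
The signed measure $\psi$ has total variation at most $2^D$, and $\psi(1)=0$. The measure $\nu$ is a probability measure.

Let $\zeta$ be a term on $R$ with sets $A,Z$. Clearly $|\psi(\zeta)|\le2^{D+1}\nu(\zeta)$. If $Z=R$, then $\psi(\zeta)=\zeta(\emptyset)=1$. We also claim that
\begin{equation}\label{eq:light}
|\psi(\zeta)|\le2^{D+1}(4/\Lambda)^D\nu(\zeta)\qquad\text{if }|A|+|Z|\le w/\Lambda .
\end{equation}
The alternating sum vanishes unless $A\subseteq\xi_{[D]}\subseteq A\cup Z$. We may therefore assume $j=|A|\le D$. Writing $(D)_j$ for the falling factorial,
\[
|\psi(\zeta)|\le2^D(D)_j\,w^{-j}\Lambda^{-(D-j)} .
\]
Next, consider the event that each element of $A$ occurs exactly once among $\xi_1,\dots,\xi_{\Lambda D}$, and that the other samples avoid $A\cup Z$. It gives
\[
2\nu(\zeta)\ge(\Lambda D)_j\,w^{-j}(1-1/\Lambda)^{\Lambda D}\ge\Lambda^j(D)_j\,w^{-j}4^{-D}.
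\]
The two estimates prove \eqref{eq:light}.

\paragraph{A signed measure on $U_t$.}
For a set $J$ of rows of $U_t$, let $\psi_J$ be the product measure that uses $\psi$ on the rows of $J$ and leaves all other rows empty. Define $\nu_J$ in the same way, and put
\[
\CL_t=\sum_{|J|\le K}(-1)^{|J|}\psi_J .
\]
Then $\CL_t(1)=1$, and $\CL_t$ has total variation at most $(v\rho+1)^K2^{DK}\le4^{DK}$.

Call $y_t$ \emph{small} if $y_t\subseteq U_t$ and $|y_t|\le K\Lambda D$. For $|J|\le K$, both $\psi_J$ and $\nu_J$ are supported on small sets. By \eqref{eq:tiny}, every tuple of small sets lies in $\CD$ and has $S=1$.

\paragraph{The contradiction.}
Suppose that $S=\theta_1+\dots+\theta_k$ on $\CD$, as in the definition of $\CJ$. Then $0\le\theta_t\le S\le1$. Fix $t$ and small sets $y_s$ for all $s\ne t$. Write $\theta_t$ as a combination, with positive coefficients, of terms in $y_t$ of width at most $Ca=3C\rho$.

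Let $\zeta$, with sets $A,Z$, be one of these terms that is nonzero on some small set. Then $A\subseteq U_t$ and $|A|\le\rho$. We claim that $Z$ contains a whole row $R_0$ of $U_t$. Otherwise, $(*)$ gives a $t$-set $f$ disjoint from $Z\cup\bigcup_{s\ne t}y_s$. Taking $y_t=f\cup A$ gives a point of $\CD$ at which $\zeta=1$ and $S=0$, which is impossible.

On subsets of $U_t$, the term $\zeta$ is a product over the rows. For $R_0\notin J$ we have $\psi_{J\cup\{R_0\}}(\zeta)=\psi_J(\zeta)$. Hence all summands of $\CL_t(\zeta)$ cancel, except those with $|J|=K$ and $R_0\notin J$.

At most $3C\rho\Lambda/w=K/2$ rows contain more than $w/\Lambda$ elements of $A\cup Z$. So \eqref{eq:light} applies to at least half the rows of such a $J$, and
\[
|\CL_t(\zeta)|\le2^{(D+1)K}(4/\Lambda)^{DK/2}\sum_{|J|=K}\nu_J(\zeta).
\]
Sum over the terms, and use $\nu_J(\theta_t)\le1$ and $2v\rho\le2^D$. This gives
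\[
|\CL_t(\theta_t)|\le4^{DK}(4/\Lambda)^{DK/2}=4^{-(k-1)DK}\,2^{-DK}.
\]
Integrating the other $k-1$ arguments against their measures $\CL_s$ costs a factor of at most $4^{(k-1)DK}$. Therefore
\[
1=(\CL_1\otimes\dots\otimes\CL_k)(S)\le k\,2^{-DK}<1,
\]
a contradiction. \qed

\subsection*{Proof of Lemma \ref{lem:test}}
The cone $\CJ$ is finitely generated, hence closed. By Lemma \ref{lem:sets}, there is $\omega:\CD\to\RE$, independent of $n$, such that
\[
\langle\omega,S\rangle=-1,\qquad\langle\omega,\theta\rangle\ge0\quad\text{for all }\theta\in\CJ .
\]
Write $|y|=\sum_t|y_t|$. If $y=y(z,e)$ lies in $\CD$, put $V(z,e)=q^{2|y|}$ and $W_0(z,e)=q^{2|y|}\omega(y)$. Otherwise, put $V=W_0=0$. Define
\[
W=W_0+q^{-1/9}(V+1).
\]
Part (a) is immediate. Each curve has density $q^{-2}$, so a clean tuple has the pattern $y\in\CD$ with probability $q^{-2|y|}(1-kq^{-2})^{|U|-|y|}$. Hence $\EE_z[W_0S]=-1+o(1)$ and $\EE_zV=O(1)$, which gives (b).

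It remains to prove (c). For weights $\beta\ge0$ on the tuples, let $|\beta|$ be their sum. The \emph{degree} of a vertex is the total weight of the tuples containing it.

\paragraph{Step 1: a property of the random curves.}
A \emph{labelled set} $T$ is a set of pairs $(u,t)\in U\times[k]$ with distinct elements $u$. Put
\[
\chi_T(z,e)=\prod_{(u,t)\in T}\big(q^2\,\one[z_u\in\Gamma_{(t,e_t),u}]-1\big).
\]
We show that, with probability $1-o(1)$, the curves satisfy
\begin{equation}\label{eq:pseudo}
\EE_z\Big|\sum_e\beta(e)\chi_T(z,e)\Big|\le q^{-|T|/4}|\beta|+q^{4\ell}\Delta
\end{equation}
whenever $1\le|T|\le\ell$ and the weights $\beta\ge0$ have degrees at most $\Delta$ in all parts that occur in $T$.

Fix $T$, and a function $\sigma$ with values $\pm1$ that depends only on the $z_u$ occurring in $T$. Let $Y(e)=\EE_z[\sigma(z)\chi_T(z,e)]$. Conditioning on the first coordinates $\xi_u$ of these points $z_u$ gives
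\[
Y(e)=q^{-|T|}\sum_{\xi\in\FF_q^{|T|}}Y_\xi .
\]
Here $Y_\xi$ is a function of the $|T|$ pairs $(P(\xi_u),Q(\xi_u))$, one from each curve involved. It has mean zero in each pair separately, and $|Y_\xi|\le2^{|T|}$.

The curves are independent, and the values of each curve at any $g$ distinct arguments are independent and uniform. In the expansion of $\EE\,Y(e)^g$, a product therefore has mean zero unless, for every $u$, each of its $g$ arguments $\xi_u$ is repeated. For each $u$ there are at most $q^{g/2}(g/2)^g$ such sequences. Thus $\EE\,Y(e)^g\le(g/\sqrt q)^{g|T|}$.

Call $e$ \emph{exceptional} if $|Y(e)|>q^{-|T|/4}$. Since $g$ is even and $g>4k\kappa$, for large $n$ this has probability at most $(gq^{-1/4})^g\le1/(4n^k)$.

Let $J=q^{3|T|}$. Tuples that pairwise share no vertex in the parts occurring in $T$ are exceptional independently. The probability that there are $J$ such exceptional tuples is at most $n^{kJ}(4n^k)^{-J}=4^{-J}$. There are $2^J$ choices of $\sigma$ and $O(1)$ choices of $T$, so with probability $1-o(1)$ this happens for none of them.

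In that case, a maximal family of such tuples provides at most $kJ$ vertices, in the parts occurring in $T$, that meet every exceptional tuple. Hence
\[
\sum_e\beta(e)Y(e)\le q^{-|T|/4}|\beta|+2^\ell kq^{3\ell}\Delta .
\]
Taking for $\sigma$ the sign of $\sum_e\beta(e)\chi_T(z,e)$ proves \eqref{eq:pseudo}. From now on the curves are fixed.

\paragraph{Step 2: spread weights give juntas.}
Let $\beta\ge0$ be supported on clean tuples. Suppose that some parts are \emph{fixed}, meaning that all these tuples use the same vertex there. The other parts are \emph{free}. Assume that at least one part is free, and that all degrees in the free parts are at most $\Delta$. We claim that, except with probability $O(q^{-b/8})$ over $z$,
\begin{equation}\label{eq:piece}
\sum_e\beta(e)W_0(z,e)\ge-O(q^{-1/8})\sum_e\beta(e)V(z,e)-O(q^{7\ell}\Delta).
\end{equation}

In this step, labelled sets use only free parts. The patterns of the free vertices of a clean tuple form a labelled set, which we call its \emph{free pattern}. For $B\subseteq U$ and a labelled set $\eta$ within $B$, let $\beta^\eta$ be the restriction of $\beta$ to the tuples whose free pattern on $B$ is exactly $\eta$. It depends only on $(z_u)_{u\in B}$.

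A labelled set $T$ outside $B$, with $1\le|T|\le\ell$, is a \emph{violation} if for some $\eta$
\[
\Big|\sum_e\beta^\eta(e)\chi_T(z,e)\Big|>q^{|T|/8}\big(q^{-|T|/4}|\beta^\eta|+q^{4\ell}\Delta\big).
\]
Conditionally on $(z_u)_{u\in B}$, this has probability $O(q^{-|T|/8})$, by \eqref{eq:pseudo} and Markov's inequality.

Start from $B=\emptyset$. As long as a violation exists, add its elements to $B$. For a prescribed sequence $T_1,T_2,\dots$, the event that $T_i$ is a violation at its turn depends only on the coordinates in $T_1,\dots,T_i$. The conditional probabilities therefore multiply. There are $O(1)$ sequences, so the process ends with $|B|\le b$ except with probability $O(q^{-b/8})$. Assume that it does.

For a labelled set $T$ outside $B$ with $|T|\le\ell$, the indicator that the free pattern contains $T$ equals $q^{-2|T|}\sum_{T'\subseteq T}\chi_{T'}$. No violation remains, so the $\beta^\eta$-weight of these tuples is
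\begin{equation}\label{eq:count}
q^{-2|T|}\Big(\big(1+O(q^{-1/8})\big)|\beta^\eta|+O(q^{5\ell}\Delta)\Big).
\end{equation}
If $|T|<\ell$, the same estimate holds for the tuples whose free pattern outside $B$ is exactly $T$. Indeed, each of the other tuples contains one of $O(1)$ extensions of $T$ by one pair, and \eqref{eq:count} has an extra factor $q^{-2}$ for each extension.

For $y\in\CD$, let
\[
p(y)=q^{2|y|}\sum_e\beta(e)\,\one[y(z,e)=y].
\]
Let $y^0$ denote the patterns of the fixed vertices, and let $\eta(y)$ be the restriction to $B$ of the free components of $y$. Define
\[
\tilde p(y)=\one[\text{the fixed components of $y$ equal }y^0]\ q^{2|y^0|+2|\eta(y)|}\,|\beta^{\eta(y)}| .
\]
This function is nonnegative, and it depends on each free component $y_t$ only through $y_t\cap B$. Hence $\tilde p\in\CJ$ and $\langle\omega,\tilde p\rangle\ge0$.

Since $|y|<\ell$ on $\CD$, the estimate above gives $|p-\tilde p|\le O(q^{-1/8})\tilde p+O(q^{7\ell}\Delta)$. For large $q$, the same bound holds with $p$ in place of $\tilde p$ on the right. Finally, $\sum_e\beta W_0=\langle\omega,p\rangle$ and $\sum_e\beta V=\sum_yp(y)$. This proves \eqref{eq:piece}.

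\paragraph{Step 3: arbitrary weights.}
Let $\beta\ne0$ take values in $[0,1]$ on the clean tuples, and put $\tau=q^{-8\ell}$. A partial tuple that specifies $j$ parts is \emph{heavy} if its extensions have total weight at least $\tau^j|\beta|$. The empty partial tuple is heavy, and at most $\binom kj\tau^{-j}$ heavy partial tuples specify $j$ parts.

Assign each tuple to a maximal heavy restriction of itself. This splits $\beta$ into $O(q^{8k\ell})$ pieces, independently of $z$. The pieces with $j=k$ are single tuples. Together they contribute at least $-O(q^{8k\ell+2\ell})$ to $\sum_e\beta W_0$.

In a piece with $j<k$, maximality bounds the degrees in the free parts by $\Delta=\tau^{j+1}|\beta|$. The sum of these bounds over all pieces is at most $2^k\tau|\beta|$. Adding \eqref{eq:piece} over the pieces, and using $2\ell\le k\ell$, we obtain
\[
\sum_e\beta(e)W_0(z,e)\ge-O(q^{-1/8})\sum_e\beta(e)\big(V(z,e)+1\big)-O(q^{9k\ell}),
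\]
except with probability $O(q^{8k\ell-b/8})$. Since $b=8k\kappa$ and $n\le q^\kappa$, this probability is $O(q^{8k\ell}n^{-k})$.

Outside this event, the definition of $W$ gives $\sum_e\beta W\ge-O(q^{9k\ell})$ for large $q$. On the event, (a) gives $\sum_e\beta W\ge-O(n^kq^{2\ell})$. Averaging over $z$ proves (c). \qed

\end{document}
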